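# Finitely Dependent Representations of Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential representations of completely random measures (CRMs) come in two classes. Series representations add one atom per term, but their terms are dependent. Superposition representations have independent terms, but a term can contain arbitrarily many atoms. We ask how much dependence is needed when each term is a single atom. Independent weights are impossible, yet every CRM has an exact representation whose weights are 1-dependent. This independence has a price: the truncation error of an $m$-dependent representation at level $K$ is at least of order $K^{-m}$. For the undiscounted gamma, beta and beta prime processes, our 1-dependent representation is optimal up to a factor $\log K$. We also introduce window representations, which attain the rate $K^{-m}$ for every $m$ when dependence follows a graph of bounded degree.

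## 1. Introduction

Bayesian nonparametric trait models give each of infinitely many traits $\psi_k$ a rate $\theta_k$ and collect them in a CRM $\Theta=\sum_k\theta_k\delta_{\psi_k}$. Computation usually keeps only the first $K$ terms. The joint law of the retained weights then depends on how the atoms were listed.

Campbell, Huggins, How and Broderick (2019) sort the known listings into two classes and bound their truncation errors. In a *series representation*, such as those of Ferguson and Klass (1972), Bondesson (1982) and Rosiński (1990), the $k$th weight is driven by the $k$th arrival time of a Poisson process. These arrival times couple the weights. The later constructions of Lee, Miscouridou and Caron (2019) are of the same kind. A *superposition representation* has independent terms, but each has a Poisson number of atoms, so the dimension of its truncation is unbounded. A third option is to use $K$ i.i.d. weights (Lee et al., 2019; Nguyen et al., 2020). The resulting approximations are not truncations of the CRM, and they must be rebuilt when $K$ changes.

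Can one representation be exact, add at most one atom per term, and have weights that are independent beyond a fixed range? Our contributions are as follows.

1. We show that the smallest possible range is one, for every CRM. Independent weights are impossible, while 1-dependent weights always exist. Some weights must be zero, as in the thinning representation.
2. We quantify the cost. Every $m$-dependent representation has truncation error at least $cK^{-m}$. For the standard undiscounted processes we match this up to $\log K$ when $m=1$. For dependency graphs of bounded degree and chromatic number $m+1$, we determine the optimal exponent for all $m$ and all discounts.

The closest earlier result concerns a single count. If $I_0=1$ and $I_j\sim\mathrm{Bern}(a/(a+j))$ are independent, then
$$\sum_{j\ge1}I_{j-1}I_j\sim\mathrm{Poiss}(a).\tag{1}$$
This identity from the Feller coupling is due to Ignatov (1981) for $a=1$ and to Arratia, Barbour and Tavaré (1992) in general; see also Najnudel and Pitman (2019). The tails of the sum are beta mixtures of Poisson variables (Holst, 2007; Huffer, Sethuraman and Sethuraman, 2008). Attaching i.i.d. marks to (1) gives a 1-dependent representation of any *finite* rate measure. Our main task is to reach infinite rate measures. We also extend (1) to products of any fixed length.

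Section 2 fixes notation. Section 3 presents the representations, Section 4 analyzes their truncations, and Sections 5 and 6 summarize and discuss the results. All proofs are in the appendices.

## 2. Background

### 2.1. CRMs and truncation

Let $\nu$ be an infinite measure on $(0,\infty)$ with $\int\min(1,\theta)\,\nu(d\theta)<\infty$. A *representation* of $\mathrm{CRM}(\nu)$ is a random sequence $(\theta_k)_{k\ge1}$ in $[0,\infty)$ whose nonzero terms form a Poisson process with rate measure $\nu$. The traits $\psi_k$ are i.i.d. from a diffuse distribution, independently of the weights. The truncation is $\Theta_K=\sum_{k\le K}\theta_k\delta_{\psi_k}$, and the tail measure is $\nu_K^+=\sum_{k>K}\mathbb P(\theta_k\in\cdot)$, restricted to $(0,\infty)$.

Given $\Theta$, the observations are $X_n=\sum_kx_{nk}\delta_{\psi_k}$ for $n\le N$, with independent counts $x_{nk}\sim h(\cdot\mid\theta_k)$. Put $\pi(\theta)=h(0\mid\theta)$. We assume $\pi(0)=1$ and $0<\int(1-\pi)\,d\nu<\infty$.

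The *truncation error* $\mathcal E_{N,K}$ is the total variation distance between the marginal laws of $X_{1:N}$ under $\Theta$ and under $\Theta_K$. It is the error of Campbell et al. when the counts are observed directly, and it bounds their error for any further observation model. As in their work, coupling the two models gives
$$\mathcal E_{N,K}\le B_{N,K}:=\int(1-\pi^N)\,d\nu_K^+\le NB_{1,K}.\tag{2}$$

We say that the model has *discount* $d\in[0,1)$ if $\nu$ has a density $\asymp\theta^{-1-d}$ near zero and $1-\pi(\theta)\asymp\min(1,\theta)$ on the support of $\nu$. This covers the gamma–Poisson, beta–Bernoulli, beta–negative binomial and beta prime–odds Bernoulli models.

### 2.2. Finite dependence

A graph on $\mathbb N$ is a *dependency graph* for $(\theta_k)$ if any two disjoint index sets with no edge between them carry independent families of weights. The sequence is *$m$-dependent* if $(\theta_j)_{j\le k}$ and $(\theta_j)_{j>k+m}$ are independent for every $k$. Equivalently, joining all indices at distance at most $m$ gives a dependency graph.

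More generally, we call the sequence *$m$-local* if it has a dependency graph of bounded degree and chromatic number at most $m+1$.

## 3. Sequential representations

### 3.1. Obstructions

**Proposition 3.1.** *If a representation has a dependency graph of maximum degree $\Delta<\infty$, then $\Delta\ge1$ and*
$$\limsup_{k\to\infty}\mathbb P(\theta_k=0)\ge\frac1{\Delta+1}.$$

Thus no reordering of the atoms, however randomized, is finitely dependent unless zeros are inserted. The proof, in Appendix C, is a covariance computation. The same mechanism makes $m$-dependent perturbed lattices hyperuniform (Flimmel, 2025; Klatt et al., 2025).

### 3.2. A 1-dependent representation

Write $|\zeta|$ for the total mass of a measure $\zeta$.

**Theorem 3.2 (1-dependent representation).** *Every $\mathrm{CRM}(\nu)$ has a 1-dependent representation. More precisely, there is an absolute constant $\kappa\in(0,1)$ with the following property. Let $g$ be a probability measure on $(0,\infty)$ with $\nu\ll g$, and let*
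$$\zeta_k(d\theta)=\min\Big\{\frac{d\nu}{dg}(\theta),\,(1+\kappa k)^\kappa\Big\}\,g(d\theta),\qquad k\ge1.$$
*Then the representation can be chosen so that, for all $K\ge1$,*
$$\nu_K^+\le\frac{32|\zeta_K|+\kappa^{-1}+2}{K}\,\nu+\frac1K\sum_{j=1}^K(\nu-\zeta_j).\tag{3}$$

The proof, in Appendix A, uses only that $\nu$ is $\sigma$-finite.

Two difficulties separate this result from (1). First, each copy of (1) occupies every index, so infinitely many copies cannot be interleaved with bounded range. We let all atoms share one sequence, replacing the beta mixtures by Dirichlet mixtures of the measures $\nu-\zeta_j$.

Second, a sequence with parameter $a$ can carry only mass of order $a$, so $a$ must grow with $k$. Raising it while keeping the exact Poisson law produces negative terms in the joint density. We show that if $a$ grows slowly enough, the density remains nonnegative.

### 3.3. Window representations

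**Lemma 3.3.** *For each $m\ge1$ there are $b_j\in(0,1/(2j)]$ such that independent variables $I_j\sim\mathrm{Bern}(b_j)$ satisfy*
$$\sum_{i\ge1}\ \prod_{j=\max(1,i-m)}^{i}I_j\sim\mathrm{Poiss}(1/4).$$

Decompose $\nu=\sum_{r\ge1}\nu_r$ with $|\nu_r|=1/4$. The *window representation* lists, in a deterministic order, the weights
$$\theta_{ri}=V_{ri}\prod_{j=\max(1,i-m)}^{i}I_{rj},\qquad V_{ri}\sim4\nu_r,\qquad I_{rj}\sim\mathrm{Bern}(b_j),$$
where $r,i\ge1$ and all $V_{ri}$ and $I_{rj}$ are independent.

**Theorem 3.4 (Window representation).** *The window representation is an $m$-local representation of $\mathrm{CRM}(\nu)$.*

Both results are proved in Appendix B.

**Example 3.5 (Gamma process).** Let $\nu(d\theta)=\gamma\lambda\theta^{-1}e^{-\lambda\theta}d\theta$ and $m=1$. Cutting the time axis of the Bondesson representation into intervals of length $1/4$ gives
$$\theta_{ri}=I_{r,i-1}I_{ri}\,E_{ri}\,e^{-(r-U_{ri})/(4\gamma\lambda)}.$$
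Here $I_{rj}\sim\mathrm{Bern}(1/(4j+1))$ for $j\ge0$, $E_{ri}\sim\mathrm{Exp}(\lambda)$ and $U_{ri}\sim\mathrm{Unif}[0,1]$ are independent.

## 4. Truncation analysis

In this section $N$ is fixed, and constants may depend on the model, $N$ and $m$. Proofs are in Appendix C.

**Theorem 4.1 (Lower bounds).** *Let $m\ge1$.*

1. *Every $m$-dependent representation satisfies $\liminf_KK^m\mathcal E_{N,K}>0$.*
2. *Every $m$-local representation satisfies $\limsup_KK^m\mathcal E_{N,K}>0$.*
3. *If the model has discount $d>0$, every $m$-local representation satisfies $\liminf_KK^{1/d-1}\mathcal E_{N,K}>0$.*

Parts 1 and 2 hold for every rate measure and likelihood. Exponential decay of the error therefore requires dependence of unbounded range.

**Theorem 4.2 (Upper bounds).** *Suppose the model has discount $d$.*

1. *There is a 1-dependent representation with*
$$\mathcal E_{N,K}=\begin{cases}O(K^{-1}\log K),&d=0,\\O(K^{d-1}),&0<d<\kappa,\\O(K^{-\kappa(1-d)}),&d\ge\kappa.\end{cases}$$
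2. *For each $m\ge1$ there is a window representation with*
$$\mathcal E_{N,K}=\begin{cases}O(K^{-m}),&d<1/(m+1),\\O(K^{-m+\epsilon})\text{ for all }\epsilon>0,&d=1/(m+1),\\O(K^{1-1/d}),&d>1/(m+1).\end{cases}$$

The optimal exponent for $m$-local representations is thus $\min(m,1/d-1)$.

## 5. Summary of results

Table 1 collects the rates for undiscounted models, including the gamma–Poisson process.

| Weights | Lower bound | Upper bound |
|---|---|---|
| independent | no representation | |
| $m$-local and never zero | no representation | |
| 1-dependent | $K^{-1}$ | $K^{-1}\log K$ |
| $m$-dependent | $K^{-m}$ | $K^{-1}\log K$ |
| $m$-local | $K^{-m}$, along a subsequence | $K^{-m}$ |

*Table 1. Truncation error for $d=0$, up to constants. With unrestricted dependence, Campbell et al. obtain exponential decay for the standard processes.*

## 6. Discussion

One atom per term is compatible with independence between all non-adjacent terms, at the cost of polynomial truncation error.

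Theorem 3.2 is constructive, and its weights can be sampled in order from the density (8) below. We have not optimized $\kappa$, however, and do not propose the construction as a practical sampler. Window representations need only three random variables per term, counting the trait. They are explicit for $m=1$, whereas for $m\ge2$ the $b_j$ come from a fixed-point argument.

Three questions remain open. We do not know whether the factor $\log K$ is necessary. We have not determined the best rate for $m$-dependent sequences when $m\ge2$ or $d>0$. Finally, we do not know whether an infinite rate measure admits a representation of the form $\theta_k=F_k(U_k,U_{k+1})$ with independent $U_k$.

## Appendix A. Proof of Theorem 3.2

We write the joint density as a product of linear maps whose integral has rank one. This description of 1-dependent laws goes back to de Valk (1993). An algebraic identity will give the Poisson law, and an invariant cone will give positivity.

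Let $a_0$ be a large integer, $\kappa=1/a_0$ and $\beta=30\kappa$. All $O(\cdot)$ constants in this appendix are absolute and independent of $a_0$. We take $a_0$ large enough for the finitely many inequalities below that require small $\beta$; in particular $\beta\le1/8$.

Put $\tau_k=1+\kappa k$, $\zeta_0=0$ and $M_k=|\zeta_k|$. Then $\zeta_k\uparrow\nu$, $M_1\le2$, and
$$\zeta_i\le\zeta_k\le(\tau_k/\tau_i)^\kappa\zeta_i\qquad(1\le i\le k).\tag{4}$$

### A.1. The growing parameter

We define real numbers $a_0\le a_1\le\cdots$ recursively. Given $a_k$, set
$$L_k=\lfloor a_k\rfloor,\quad\varepsilon_k=a_k-L_k,\quad t_k=\frac{a_k}{a_k+k},\quad e_k=\max(\varepsilon_k,t_k),\quad s_k=\min(e_k,\sqrt{t_k}).$$
Call $k$ *active* if $a_k<32M_{k+1}$. If $k$ is active, let $a_{k+1}=\min(a_k+\beta s_k^2,\,L_k+1)$. Otherwise let $a_{k+1}=a_k$.

**Lemma A.1.** *For all $k\ge0$,*
$$a_k\le a_0\tau_k^{2\beta},\qquad t_k\le\tau_k^{-1/2},\qquad\frac{a_k-a_0}{a_0+k}\le3\beta\tau_k^{-1/2},$$
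*and $16M_{k+1}\le a_k\le a_0+32M_k+1$.*

*Proof.* We have $a_{k+1}\le a_k(1+\beta/(a_0+k))$ and $\sum_{j<k}(a_0+j)^{-1}\le2\log\tau_k$. This gives the first bound. The next two follow from $a_0+k=a_0\tau_k$ and $\tau^{2\beta}-1\le2\beta\tau^{1/4}\log\tau\le3\beta\tau^{1/2}$. The last upper bound is immediate from the recursion.

For the lower bound, suppose that $j,\dots,j+n-1$ are active and have the same integer part $L$. Note that $a_0\le L\le a_0+j$. We claim that
$$n\le n^*:=\frac{a_0(a_0+j)}{L}=\frac{10}{\beta u},\qquad\text{where }u=\frac L{3(a_0+j)}.$$
Otherwise consider the first $\lfloor n^*\rfloor\le a_0+j$ steps. Throughout them $t_k\ge u$, so each raises $y=\varepsilon_k+u$ by at least $\beta\min(u,y^2/4)$. At most $1/(\beta u)$ steps can raise $y$ by $\beta u$ or more. Every other step lowers $1/y$ by at least $\beta/5$, so there are at most $5/(\beta u)$ of those. Hence $\lfloor n^*\rfloor\le6/(\beta u)$, a contradiction.

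The claim gives $(\tau_{j+n}/\tau_j)^\kappa\le(1+a_0/L)^\kappa\le(L+1)/L$. Now fix $k$, and let $j\le k$ be minimal such that $j,\dots,k-1$ are active. Multiplying over the successive integer parts gives $(\tau_k/\tau_j)^\kappa\le(L_k+1)/L_j$. Also $32M_{\max(j,1)}\le a_j$, by minimality or, if $j=0$, because $a_0\ge64$. By (4),
$$32M_{k+1}\le a_j(\tau_{k+1}/\tau_j)^\kappa\le(1+\kappa)^3a_k\le2a_k.\qquad\square$$

### A.2. The joint density

Let $\mathcal V_k$ be the real vector space with basis the symbols $[\ell,i]$, for integers $a_0\le\ell\le L_k+1$ and $0\le i\le k$. Thus $\mathcal V_k\subset\mathcal V_{k+1}$. Write $\langle\sigma\rangle$ for the sum of the coefficients of $\sigma$.

When $k$ is fixed we drop it from $a,L,\varepsilon,t,e,s$. A second basis of $\mathcal V_k$ consists of
$$H^i=(1-\varepsilon)[L,i]+\varepsilon[L+1,i],\qquad D^i_\ell=[\ell+1,i]-[\ell,i]\quad(a_0\le\ell\le L).$$
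Put
$$r_i(x)=1-\frac{d\zeta_i}{d\zeta_{k+1}}(x),\qquad c_i=\Big(\frac{\tau_i}{\tau_{k+1}}\Big)^\kappa,\qquad\mu_\ell=\frac{L+k+1}{\ell+k+1}.$$
Then $r_0=1$, and by (4) we may take $0\le r_i\le1-c_i$ everywhere for $1\le i\le k$.

For $x>0$ define a linear map $A=A_{k,x}$ on $\mathcal V_k$ by
$$\begin{aligned}AH^i&=r_i\big((1-\varepsilon)[L,i]+\varepsilon\mu_{L+1}[L+1,i]\big),\\AD^i_\ell&=r_i\big(\mu_{\ell+1}[\ell+1,i]-\mu_\ell[\ell,i]\big)+\mu_\ell R_\ell,\end{aligned}\tag{5}$$
where
$$R_\ell=[\ell,0]-\frac{(\ell+1)[\ell+1,0]+\sum_{j=1}^kr_j[\ell+1,j]}{\ell+k+2}.$$
Define also
$$\rho_{k+1}=(1-\varepsilon)P_L+\varepsilon P_{L+1},\qquad P_\ell=\frac{\ell[\ell,0]+\sum_{i=1}^{k+1}[\ell,i]}{\ell+k+1},\tag{6}$$
and $\rho_0=[a_0,0]$. Note that $\langle\rho_k\rangle=1$.

The maps $T_{k,x}:\mathcal V_k\to\mathcal V_{k+1}$ are
$$T_{k,x}=\frac{A_{k,x}}{L+k+1}\quad(x>0),\qquad T_{k,0}\sigma=\langle\sigma\rangle\rho_{k+1}-\int T_{k,x}\sigma\,\zeta_{k+1}(dx).$$
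With $\bar\zeta_k=\delta_0+\zeta_k$, they satisfy
$$\int T_{k,x}\sigma\,\bar\zeta_{k+1}(dx)=\langle\sigma\rangle\rho_{k+1}.\tag{7}$$
Our proposed density for $(\theta_1,\dots,\theta_n)$ with respect to $\bar\zeta_1\otimes\cdots\otimes\bar\zeta_n$ is
$$\big\langle T_{n-1,x_n}\cdots T_{0,x_1}\rho_0\big\rangle.\tag{8}$$

### A.3. Positivity

Let $w_\ell=4^{a-\ell+1}$, so that $4\le w_L<16$. Give $\mathcal V_k$ the weighted $\ell^1$ norm in the basis $(H,D)$ with weights
$$\|H^0\|=1,\qquad\|D^0_L\|=\frac{w_L}e,\qquad\|D^0_\ell\|=w_\ell\quad(\ell<L),$$
$$\|H^i\|=2+\frac t{8c_i^2},\qquad\|D^i_\ell\|=\frac{4w_\ell}{c_i}\quad(i\ge1).$$
If $u_i$ is the coefficient of $H^i$ in $\sigma$, define
$$\Phi(\sigma)=2\sum_{i\ge0}u_i^+-\|\sigma\|,\qquad\mathcal C_k=\{\sigma\in\mathcal V_k:\Phi(\sigma)\ge0\}.$$
Equivalently, $\Phi(\sigma)$ is $u_0-2\sum_{i\ge1}u_i^-$ minus a seminorm. Hence $\Phi$ is positively homogeneous and superadditive, and $\Phi\ge-\|\cdot\|$. On $\mathcal C_k$ we have $\sum_{i\ge1}u_i^-\le u_0/2$. Since $\langle\sigma\rangle=\sum_iu_i$, it follows that
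$$\|\sigma\|\le2\sum_iu_i^+\le4\langle\sigma\rangle\qquad(\sigma\in\mathcal C_k).\tag{9}$$

**Lemma A.2.** *For all $k\ge0$ and $x\ge0$, $T_{k,x}\mathcal C_k\subset\mathcal C_{k+1}$.*

*Proof.* Primes denote quantities at time $k+1$.

**Step 1: preliminary estimates.** For $1\le i\le k$ we have $c_i\ge\tau_k^{-\kappa}$. Lemma A.1 and the definitions give
$$t\le s\le e,\qquad s\le\sqrt t\le c_i,\qquad\mu_\ell\le1+3\beta\tau_k^{-1/2}\le1+3\beta c_i,$$
$$\frac1{a_0+k}\le\kappa t,\qquad\frac{\varepsilon}{a+k}\le\beta s^2,\qquad0\le a'-a\le\beta s^2.$$
Since $c_j^{-1}\le((k+1)/j)^\kappa$,
$$\sum_{j=1}^kc_j^{-2}\le(1+O(\beta))k,\qquad\sum_{j=1}^k\frac{r_j}{c_j}\le\sum_{j=1}^k(c_j^{-2}-1)=O(\beta k).\tag{10}$$

From time $k$ to $k+1$, each of $t$, $c_i$ and $w_\ell$ changes by a factor $1+O(\beta t)$. If $L'=L$, then $e/e'\le1+\kappa t$. If $L'=L+1$, the factor $1/e$ disappears from the weight of $D^0_L$. In both cases
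$$\|D^i_\ell\|'\le(1+O(\beta t))\|D^i_\ell\|.$$

The two bases are related by
$$H^i=H'^i-(a'-a)D^i_L,\qquad[L+1,i]=H'^i+(L+1-a')D^i_L,$$
$$[\ell,i]=H'^i-(a'-L)D^i_L-\sum_{\ell\le p<L}D^i_p\qquad(\ell\le L).$$
Now $a'-L\le(1+\beta)e$ and $1+\sum_{p=\ell}^Lw_p\le\frac43w_\ell$. Therefore
$$\begin{aligned}\|[\ell,0]\|'&\le(\tfrac43+O(\beta))w_\ell&&(\ell\le L),\\\|[L+1,0]\|'&\le1+(1+O(\beta t))(1-\varepsilon)w_L/e,\\\|[\ell,j]\|'&=O(w_\ell/c_j)&&(\ell\le L+1,\ 1\le j\le k).\end{aligned}\tag{11}$$
Together with (10), the last line gives
$$\Big\|\sum_{j=1}^kr_j[\ell+1,j]\Big\|'=O(\beta kw_\ell).\tag{12}$$

**Step 2: the case $x>0$.** We show that
$$\Phi'(Av)\ge(1-s/8)\Phi(v),\qquad\|Av\|'\le2\|v\|\tag{13}$$
for $v=H^0$, for $v=\pm H^i$ with $i\ge1$, and for $v=\pm D^i_\ell$.

*The vectors $H^i$.* By (5),
$$AH^i=r_i\Big(H^i-\frac{\varepsilon\,[L+1,i]}{L+k+2}\Big)=r_i\Big(\Big(1-\frac\varepsilon{L+k+2}\Big)H'^i+O(\beta s^2)D^i_L\Big).$$
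For $i=0$ this differs from $H'^0$ by a vector of norm $O(\beta s^2/e)=O(\beta s)$, which proves (13).

For $i\ge1$ we have $\Phi(H^i)=-t/(8c_i^2)$ and $\Phi(-H^i)=-\|H^i\|$. Thus
$$\begin{aligned}-\Phi'(\pm AH^i)&\le(1-c_i)(1+O(\beta t))\,|\Phi(\pm H^i)|+O(\beta t/c_i)\\&\le(1-c_i+O(\beta c_i))\,|\Phi(\pm H^i)|.\end{aligned}$$
As $s\le c_i$ and $\|AH^i\|'=-\Phi'(-AH^i)$, this proves (13).

For the remaining vectors $\Phi(v)=-\|v\|$, so it suffices to show $\|Av\|'\le(1-s/8)\|v\|$.

*The vectors $D^0_\ell$.* Here (5) simplifies to
$$AD^0_\ell=\frac{\mu_\ell}{\ell+k+2}\Big(k[\ell+1,0]-\sum_{j=1}^kr_j[\ell+1,j]\Big).$$
For $\ell<L$, (11) and (12) bound its norm by $(\frac13+O(\beta))w_\ell$. For $\ell=L$ we use $\mu_L=1$ and
$$\frac{k(1-\varepsilon)}{L+k+2}\le(1-t)(1-\varepsilon)\le1-e.$$
The norm is then at most
$$1+(1+O(\beta t))(1-e)\frac{w_L}e+O(\beta)w_L\le\big(1-\tfrac34e+O(\beta e)\big)\|D^0_L\|.$$

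*The vectors $D^i_\ell$ with $i\ge1$.* Now
$$AD^i_\ell=r_i\mu_\ell D^i_\ell-\frac{r_i\mu_\ell}{\ell+k+2}[\ell+1,i]+\mu_\ell R_\ell.$$
The middle term has norm $O(\kappa tw_\ell/c_i)=O(\beta w_\ell)$. By (11), the vector $\frac{\ell+1}{\ell+k+2}[\ell+1,0]$ has norm at most $(\frac54+O(\beta))w_\ell$. For $\ell=L$ this uses $\frac{L+1}{L+k+2}\le(1+\kappa)e$. Hence
$$\|R_\ell\|'\le(\tfrac43+\tfrac54+O(\beta))w_\ell\le3w_\ell.$$
Since $w_\ell=c_i\|D^i_\ell\|/4$, we get
$$\|AD^i_\ell\|'\le\big(1-c_i+\tfrac34c_i+O(\beta c_i)\big)\|D^i_\ell\|.$$

This establishes (13). Any $\sigma\in\mathcal C_k$ has $u_0\ge0$, so its basis expansion is a nonnegative combination of the vectors just treated. The function $\Phi$ is additive over this expansion and $\Phi'$ is superadditive. Therefore $A\sigma\in\mathcal C_{k+1}$. By (9), also $\|A\sigma\|'\le8\langle\sigma\rangle$.

**Step 3: the case $x=0$.** We first show that $\Phi'(\rho_{k+1})\ge t/2$. The part of (6) with second index $i\le k+1$ has the form
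$$(1-\varepsilon)p[L,i]+\varepsilon q[L+1,i]=pH'^i-p(a'-a)D^i_L+\varepsilon(q-p)[L+1,i].$$

For $i=0$ we have $p=L/(L+k+1)=(1+O(\beta))t$ and $|q-p|\le\kappa t$. The last two terms then have norm $O(\beta t)$.

For $i\ge1$ we have $p=1/(L+k+1)$ and $|q-p|\le p/(a+k)$. The last two terms have norm $O(\beta tp/c'_i)$, while $\Phi'(pH'^i)=-pt'/(8c_i'^2)$.

Summing over $i$ and using (10) at time $k+1$ gives $\Phi'(\rho_{k+1})\ge(\frac78-O(\beta))t\ge t/2$. Finally, for $\sigma\in\mathcal C_k$,
$$\Phi'(T_{k,0}\sigma)\ge\langle\sigma\rangle\Big(\frac t2-\frac{8M_{k+1}}{a+k}\Big)\ge0,$$
because $16M_{k+1}\le a$. $\square$

Since $\rho_0\in\mathcal C_0$, Lemma A.2 and (9) show that (8) is nonnegative. By (7) these densities are consistent and integrate to one, so they define a sequence $(\theta_k)$.

Integrating (8) over $x_k$ and using (7) splits it into a function of $(x_j)_{j<k}$ times a function of $(x_j)_{j>k}$. The sequence is therefore 1-dependent. The same computation shows that $(\theta_{K+1},\dots,\theta_n)$ has density
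$$\big\langle T_{n-1,x_n}\cdots T_{K,x_{K+1}}\rho_K\big\rangle.\tag{14}$$

### A.4. Identification of the law

Let $\varphi:[0,\infty)\to[-1,0]$ be $\nu$-integrable, with $\varphi(0)=0$. Put $z_i=\int\varphi\,d(\nu-\zeta_i)$, so that $z_0\le z_i\le0$ and $z_i\to0$.

For a finite multiset $F$ of indices, let $S(F)=\mathbb E\exp(\sum_{i\in F}W_iz_i)$. Here $W$ is uniform on the simplex with one coordinate for each element of $F$, counted with multiplicity. We use two classical identities for these Dirichlet averages (Carlson, 1977):
$$S(F)=\frac1{|F|}\sum_{i\in F}S(F+i),\qquad S(F+i)-S(F+j)=\frac{z_i-z_j}{|F|+1}S(F+i+j).\tag{15}$$
The first follows from $\sum W_i=1$ by size-biasing. The second is the recursion for divided differences, since $S(F)/(|F|-1)!$ is the divided difference of $\exp$ at $(z_i)_{i\in F}$.

Let $F_{\ell,k}$ consist of $\ell$ copies of $0$ and one copy of each of $1,\dots,k$. Define a linear functional on $\mathcal V_k$ by $\mathcal S_k[\ell,i]=S(F_{\ell,k}+i)$. Put $y_i=z_i-z_{k+1}=\int\varphi\,r_i\,d\zeta_{k+1}$. By (15),
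$$\mathcal S_k[\ell,i]=S(F_{\ell,k+1})+\frac{y_i}{\ell+k+1}\mathcal S_{k+1}[\ell,i],\tag{16}$$
$$\mathcal S_{k+1}\rho_{k+1}=(1-\varepsilon)S(F_{L,k+1})+\varepsilon S(F_{L+1,k+1}).\tag{17}$$

For $\ell\le L$, evaluate $S(F_{\ell+1,k})=\mathcal S_k[\ell,0]$ in two ways: directly by (16), and by the first identity in (15) followed by (16). Subtracting gives
$$S(F_{\ell+1,k+1})-S(F_{\ell,k+1})=\frac1{\ell+k+1}\int\varphi\,\mathcal S_{k+1}R_\ell\,d\zeta_{k+1}.\tag{18}$$

Comparing (16)–(18) with (5) proves the following identity for $\sigma=H^i$ and $\sigma=D^i_\ell$, and hence for all $\sigma\in\mathcal V_k$:
$$\begin{aligned}\mathcal S_k\sigma&=\langle\sigma\rangle\,\mathcal S_{k+1}\rho_{k+1}+\int\varphi(x)\,\mathcal S_{k+1}T_{k,x}\sigma\,\zeta_{k+1}(dx)\\&=\int(1+\varphi(x))\,\mathcal S_{k+1}T_{k,x}\sigma\,\bar\zeta_{k+1}(dx).\end{aligned}\tag{19}$$

Uniformly over the symbols of $\mathcal V_n$,
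$$|1-\mathcal S_n[\ell,i]|\le\omega_n:=\frac{(L_n+2)|z_0|+\sum_{j=1}^n|z_j|}{n}.$$
Lemma A.1 gives $L_n=o(n)$, so $\omega_n\to0$. The norm $\|\cdot\|$ dominates the $\ell^1$ norm in the symbol basis. By (9), therefore, $|\mathcal S_n\sigma-\langle\sigma\rangle|\le4\omega_n\langle\sigma\rangle$ on $\mathcal C_n$.

Iterate (19) from time $K$ to time $n$, starting at $\rho_K\in\mathcal C_K$. Using (14) and letting $n\to\infty$ yields
$$\mathbb E\prod_{k>K}(1+\varphi(\theta_k))=\mathcal S_K\rho_K.$$
For $K=0$ the right side is $\exp\int\varphi\,d\nu$. This is the generating functional of the Poisson process with rate measure $\nu$, so $(\theta_k)$ is a representation.

For $K\ge1$, replace $\varphi$ by $u\varphi$ and differentiate at $u=0+$. By (17), $\nu_K^+$ is a convex combination of the two measures
$$\frac{\ell\nu+\sum_{j=1}^K(\nu-\zeta_j)}{\ell+K},\qquad\ell\in\{L_{K-1},L_{K-1}+1\}.$$
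Lemma A.1 gives $\ell\le a_0+32M_K+2$, which proves (3). $\square$

## Appendix B. Proofs for window representations

**Proof of Lemma 3.3.** For $m=1$, use (1) with $a=1/4$.

Let $m\ge2$, $\lambda=1/4$ and $\Pi_n=\mathbb P(\mathrm{Poiss}(\lambda)\ge n)$, so that $\Pi_n/\Pi_{n-1}\le\lambda/n$. Consider the compact convex set $\mathcal Q=\prod_{n\ge1}[\Pi_n/2,\Pi_n]$. For $Q\in\mathcal Q$ put $Q_0=1$ and $b_j=Q_j/Q_{j-1}$. Then
$$\prod_{u<j\le v}b_j\le2\prod_{u<j\le v}\frac\lambda j,\tag{20}$$
and the factor 2 is unnecessary if $u=0$. In particular $b_j\le1/(2j)$.

Let $\xi_i$ be the $i$th product in the lemma and $J=\sum_i\xi_i$. The event $\xi_1=\dots=\xi_n=1$ has probability $Q_n$, so
$$R_n(Q):=\mathbb P(J\ge n)-Q_n\ge0.$$
We bound $R_n$ by summing over the possible sets formed by the first $n$ indices with $\xi_i=1$.

Such a set, if it is not $\{1,\dots,n\}$, has $q\ge1$ gaps before its last element. If $\xi_{i-1}=0$ and $\xi_i=1$, then $i>m+1$ and $I_{i-m-1}=0$. Hence each gap has length $m+h$ for some $h\ge1$, and $I_j=1$ at its last $m$ positions. By (20), the probability of the set is at most $2^q$ times the product of $\lambda/j$ over its $n$ elements and these $qm$ further positions.

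Let $u_1<u_2<\cdots$ be all the positions in the gaps, so that $u_i\le n+i$. The product of $\lambda/j$ over the $n$ elements equals
$$\frac{\lambda^n}{n!}\prod_i\frac{u_i}{n+i}.$$
At each of the last $m$ positions of a gap of length $m+h$, the further factor $\lambda/u_i$ turns $u_i/(n+i)$ into $\lambda/(n+i)\le\lambda/(n+h)$. Each gap immediately precedes one of the $n$ elements. Therefore
$$R_n\le\frac{\lambda^n}{n!}\sum_{q\ge1}\Big(2n\sum_{h\ge1}\frac{\lambda^m}{(n+h)^m}\Big)^q\le\frac{\lambda^n}{n!}\sum_{q\ge1}8^{-q}\le\frac{e^\lambda}7\Pi_n\le\frac{\Pi_n}2.$$

Thus $Q\mapsto(\Pi_n-R_n(Q))_n$ maps $\mathcal Q$ into itself. It is continuous in the product topology, because $\sum_{i>K}\mathbb P(\xi_i=1)\to0$ uniformly on $\mathcal Q$. By the Schauder–Tychonoff theorem it has a fixed point. At that point $\mathbb P(J\ge n)=\Pi_n$ for all $n$. $\square$

**Proof of Theorem 3.4.** By Lemma 3.3, row $r$ has a $\mathrm{Poiss}(1/4)$ number of nonzero weights, which are i.i.d. with law $4\nu_r$. They form a Poisson process with rate measure $\nu_r$, and the rows are independent. Joining $(r,i)$ to $(r,j)$ when $0<|i-j|\le m$ gives a dependency graph of degree at most $2m$. It is properly colored by $i$ modulo $m+1$. $\square$

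## Appendix C. Proofs of obstructions and truncation bounds

**Proof of Proposition 3.1.** Let $A,A'\subset(0,\infty)$ have finite $\nu$-measure. Put $p_k(A)=\mathbb P(\theta_k\in A)$ and $q_k=\mathbb P(\theta_k=0)$, and write $j\sim k$ for adjacency. The second factorial moment of a Poisson process gives
$$\sum_{j\ne k}\mathbb P(\theta_k\in A,\theta_j\in A')=\nu(A)\nu(A')=\sum_{j,k}p_k(A)p_j(A').$$
Cancelling the independent pairs leaves
$$\sum_kp_k(A)\Big(p_k(A')+\sum_{j\sim k}p_j(A')\Big)=\sum_k\sum_{j\sim k}\mathbb P(\theta_k\in A,\theta_j\in A')\le\sum_kp_k(A)\deg k.$$
If $\Delta=0$, taking $A'=A$ forces $\nu(A)=0$ for every such $A$, which is impossible.

In general, letting $A'\uparrow(0,\infty)$ gives
$$\nu(A)\le\sum_kp_k(A)\Big(q_k+\sum_{j\sim k}q_j\Big).$$
If $\limsup q_k<1/(\Delta+1)$, the bracket is at most some $1-\eta<1$ outside a finite set of indices. Then $\nu(A)$ is bounded uniformly in $A$, contradicting $|\nu|=\infty$. $\square$

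**Proof of Theorem 4.1.** Let $\xi_k$ indicate that trait $k$ appears in $X_{1:N}$, and put $p_k=\mathbb E\xi_k$. These indicators inherit the dependency graph of the weights; let $\Delta$ be its maximum degree. Their sum $J$ is Poisson with mean $\Lambda=\int(1-\pi^N)\,d\nu\in(0,\infty)$, and $B_{N,K}=\sum_{k>K}p_k$. Under truncation the number of observed traits is $J_K=\sum_{k\le K}\xi_k$.

Using $2^j-1\ge j$, we have
$$\mathcal E_{N,K}\ge\mathbb E\big[2^{-J_K}-2^{-J}\big]\ge\sum_{k>K}\mathbb E\big[\xi_k2^{-J}\big]\ge2^{-\Delta-1}e^{-\Lambda/2}B_{N,K}.$$
The last step holds because $\xi_k$ is independent of the sum over its non-neighbors, and that sum lies between $J-\Delta-1$ and $J$. It therefore suffices to bound $B_{N,K}$ from below.

Apply Hölder's inequality across the color classes, as in Janson (2004). For any $R\subset\mathbb N$ and $z\ge1$,
$$\log\mathbb E\,z^{\sum_{k\in R}\xi_k}\le\frac1{m+1}\sum_{k\in R}\log(1+p_kz^{m+1}).\tag{21}$$

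*Part 1.* Take $z=1+4K/\Lambda$, so that $\mathbb Ez^J=e^{4K}$. Since $J_K\le\min(J,K)$,
$$\mathbb Ez^{J_K}\le\sum_{j\le K}(z-1)^j\,\mathbb E\binom Jj=\sum_{j\le K}\frac{(4K)^j}{j!}\le(4e)^K.$$
Moreover, $J_K$ is independent of $\sum_{k>K+m}\xi_k$. By (21),
$$4K\le K\log(4e)+m\log z+\frac{z^{m+1}B_{N,K}}{m+1}.$$
As $\log(4e)<3$, we obtain $B_{N,K}\ge(m+1)K(1+4K/\Lambda)^{-m-1}$ for all large $K$.

*Part 2.* Suppose that $B_{N,K}\le\epsilon^{m+1}K^{-m}$ for all $K\ge2^{j_0}$. Apply (21) with $R=\mathbb N$, and use concavity on each block $(2^j,2^{j+1}]$. As $z\to\infty$,
$$(m+1)\Lambda(z-1)\le O(\log z)+\sum_{j\ge j_0}2^j\log\big(1+(\epsilon z2^{-j})^{m+1}\big)\le O(\log z)+C_m\epsilon z.$$
The last bound follows by splitting the sum at $2^j=\epsilon z$, and $C_m$ depends only on $m$. Hence $\epsilon\ge(m+1)\Lambda/C_m$.

*Part 3.* Choose $x_K\asymp K^{-1/d}$ with $\nu(x_K,\infty)\ge2K$. The first $K$ terms contribute at most $K$ to this mass, so $\nu_K^+(x_K,\infty)\ge K$. Thus $B_{N,K}\ge cKx_K$. $\square$

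**Proof of Theorem 4.2.** By (2) it suffices to bound $B_{1,K}$.

*Part 1.* Let $\alpha>0$. Choose $g$ to have density proportional to $\theta^{\alpha-1}$ on a small interval $(0,x_0]$, and to be proportional to $\nu$ beyond it. Put $b=\kappa/(d+\alpha)$. For large $k$ we have $\zeta_k=\nu$ on $(x_k,\infty)$, where $x_k=Ck^{-b}$ and $C$ is large. Hence
$$|\zeta_k|\le\nu(x_k,\infty)+O(k^\kappa x_k^\alpha),\qquad\int(1-\pi)\,d(\nu-\zeta_k)=O(k^{-b(1-d)}).$$
The first quantity is $O(\log k)$ if $d=0$, and $O(k^{bd})$ if $d>0$. Substitute into (3), taking $\alpha=\kappa-d$ if $d<\kappa$ and $\alpha=1-d$ otherwise.

*Part 2.* Let $\nu_r$ be the image of Lebesgue measure on $((r-1)/4,r/4]$ under the inverse of the tail function of $\nu$. Then $v_r=\int(1-\pi)\,d\nu_r$ is positive. It decays exponentially if $d=0$ and is $O(r^{-1/d})$ if $d>0$. By Lemma 3.3,
$$\mathbb E[1-\pi(\theta_{ri})]=O(v_ri^{-m-1}).$$
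List the pairs $(r,i)$ in decreasing order of the score $v_ri^{-m-1}$.

If $d<1/(m+1)$, the number of scores at least $u$ is at most $\sum_r(v_r/u)^{1/(m+1)}=O(u^{-1/(m+1)})$. If $d>1/(m+1)$, it is at most $\sum_iO((ui^{m+1})^{-d})=O(u^{-d})$. The $k$th score is therefore $O(k^{-m-1})$ or $O(k^{-1/d})$ respectively, and summing over $k>K$ gives the claim. If $d=1/(m+1)$, apply the second estimate with any $d'\in(d,1)$ in place of $d$. $\square$
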